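\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Limit Theorem for the Quantized\\ Multiple-Round Secret-Key Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key (SK) agreement with unlimited two-way public discussion when a satellite broadcasts binary antipodal symbols over Gaussian channels, and the noise variance at Alice and Bob is $Q$ times that at Eve. G\"unl\"u, Maurer, and Ribeiro showed that, for bounded amplitudes, the SK capacity with one-bit quantizers is $O(1/Q^2)$. We prove that $Q^2$ times this capacity converges to a positive and finite limit when the amplitude is optimized under a peak constraint or without any constraint. The same holds for every finite symmetric quantizer whose magnitude levels are made public, and the limit is proportional to the square of the fraction of Fisher information that the quantizer retains. The constant of proportionality is characterized by a variational formula and bounded, but not evaluated in closed form. Under the same amplitude constraints, it follows that one-bit quantization asymptotically reduces the SK capacity by a factor of at least $\pi^2/4$, and this factor is tight as the peak amplitude tends to zero. The unquantized capacity is nevertheless of order $1/Q^2$, which disproves a conjecture of the same authors.
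\end{abstract}

\section{Introduction}
In the source model for secret key (SK) agreement \cite{Mau93,AC93}, Alice and Bob turn correlated observations into a common key by talking over a public channel. The key must remain unknown to Eve, who hears the discussion and has observations of her own. Weak and strong secrecy lead to the same SK capacity \cite{MW00}. No single-letter formula is known when the discussion is interactive. General upper bounds include the intrinsic information \cite{MW99} and the bound of \cite{GA10}, and conditions for a positive capacity are given in \cite{GGK20}.

Interaction is essential in the satellite setting when Eve has the best receiver. The repetition protocol \cite{Mau93} and the parity check protocol \cite{Mau92,GM94} still give a positive rate there. For binary symmetric channels (BSCs) whose crossover probabilities are optimized subject to a given channel quality ratio $Q$, Jost, Maurer, and Ribeiro \cite{JMR18} show that the SK capacity is $\Theta(1/Q^2)$. For binary phase shift keying (BPSK) over additive white Gaussian noise (AWGN) channels, Naito \emph{et al.} \cite{NWMU09} let Alice and Bob publish the reliability of each received sign. They find numerically that their protocol outperforms a hard-decision protocol, which is a comparison of achievable rates and not of capacities. For the same channels, G\"unl\"u, Maurer, and Ribeiro \cite{GMR21} prove that the capacity with one-bit quantizers is $O(1/Q^2)$ for bounded amplitudes, where $Q$ is now the ratio of noise variances. They conjecture that the unquantized capacity is $\Omega(1/Q)$.

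We show that both capacities are of order $1/Q^2$, so quantization affects only the leading constant. This part is comparatively simple. Our main result concerns the constant itself. With a peak constraint or no constraint on the amplitude, the constant exists for every finite symmetric quantizer with public magnitude levels, and we determine exactly how it depends on the quantizer. In particular, the classical low signal-to-noise ratio factor $2/\pi$ for hard decisions \cite{VO79} is paid twice, whatever interactive protocol is used. We do not obtain this by matching an upper and a lower bound. We instead convert sources into one another at an asymptotically negligible loss, and show that the extra information these conversions give to Eve is harmless.

\section{Problem Definition and Main Results}
Logarithms are natural, $H_b$ is the binary entropy function, and $N,N_A,N_B,N_E$ are independent standard Gaussian variables. A source is a triple $(X,Y,Z)$, of which Alice, Bob, and Eve observe $n$ independent and identically distributed (i.i.d.) copies. Alice and Bob exchange finitely many public messages, each a randomized function of the sender's observations and the earlier messages. With $F$ denoting the transcript, Alice generates $K_A$ from $(X^n,F)$ and Bob generates $K_B$ from $(Y^n,F)$, both in a finite set $\mathcal K$.

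\begin{defn}\label{def:cap}
The SK capacity $S(X;Y\|Z)$ is the supremum of all $r$ such that, for every $\delta>0$, some code has $\ln|\mathcal K|\ge nr$ and
\begin{alignat*}{2}
&\Pr[K_A\ne K_B]\le\delta &&\qquad(\text{reliability})\\
&H(K_A)\ge\ln|\mathcal K|-\delta &&\qquad(\text{uniformity})\\
&I(K_A;F,Z^n)\le\delta &&\qquad(\text{strong secrecy}).
\end{alignat*}
\end{defn}

The satellite sends $wR$, where $R$ is uniform on $\{-1,+1\}$ and $w\in\R^+=(0,\infty)$ is public. Alice and Bob receive
\[
X=wR+\sqrt Q\,N_A,\qquad Y=wR+\sqrt Q\,N_B .
\]
Eve's observation $Z$ is either $wR+N_E$ or the sign of this variable. All results hold for both choices, which enter only through Eve's minimum mean square error
\[
v(w)=\E[\Var(R|Z)].
\]
In both cases $v$ is continuous and strictly decreasing from $1$ to $0$. If Eve quantizes, then $v(w)=1-\erf(w/\sqrt2)^2$.

We write $S(w,Q)$ for the unquantized SK capacity. A quantizer $\cT$ is a list of thresholds $0=\tau_0<\dots<\tau_k=\infty$. Alice retains only $\sgn(X)$ and the level $j$ for which $\tau_{j-1}\le|X|/\sqrt Q<\tau_j$, and Bob does the same. As in \cite{NWMU09}, \emph{the levels are public}. We denote the resulting SK capacity by $S^\cT(w,Q)$. The case $k=1$ is the one-bit quantized capacity $S^q(w,Q)$ of \cite{GMR21}. For $\cW\subseteq\R^+$, the suprema of these capacities over $w\in\cW$ are $S_\cW(Q)$, $S^\cT_\cW(Q)$, and $S^q_\cW(Q)$.

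Let $p_j$ be the probability of the event $\tau_{j-1}\le|N|<\tau_j$, and let $g_j$ be the mean of $|N|$ given this event. The fraction of Fisher information retained by $\cT$ is
\[
\eta=\sum_{j=1}^kp_jg_j^2 .
\]
It equals $2/\pi$ for $k=1$, and its supremum over all $\cT$ is $1$.

The constant in our theorem is defined through a family of reference sources that does not involve $Q$ or $\cT$.

\begin{defn}\label{def:phi}
For $a,b>0$ and $m\in(0,1)$, the source $G(a,b,m)$ has $X,Y\in\{-1,+1\}$ and
\[
P_{XY}(x,y)\propto e^{abxy},\qquad Z=\sqrt m\,(aX+bY)+N .
\]
Let $\gamma(a,b,m)$ be its SK capacity divided by $a^2b^2/2$, and let
\[
\Phi(v)=\sup_{a,b>0}\gamma(a,b,1-v),\qquad v\in(0,1).
\]
\end{defn}

The function $\Phi$ is nondecreasing, since lowering $m$ degrades $Z$. We write $\Phi(v^-)$ and $\Phi(v^+)$ for its one-sided limits.

\subsection{Main Results}
Theorem~\ref{thm:main} is proved in Sections~\ref{sec:eve} and~\ref{sec:limit}, and Theorem~\ref{thm:bounds} in Section~\ref{sec:bounds}.

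\begin{thm}\label{thm:main}
Let $\cW=(0,w_0]$ for some $w_0>0$, or let $\cW=\R^+$. For every quantizer $\cT$ with public levels,
\begin{equation}\label{eq:main}
\lim_{Q\to\infty}Q^2S^\cT_\cW(Q)=\frac{\eta^2}{2}\sup_{w\in\cW}w^4\,\Phi(v(w)),
\end{equation}
and the limit is positive and finite. In particular,
\[
\lim_{Q\to\infty}Q^2S^q_\cW(Q)=\frac{2}{\pi^2}\sup_{w\in\cW}w^4\,\Phi(v(w)).
\]
For each fixed $w>0$, all limit points of $Q^2S^\cT(w,Q)$ as $Q\to\infty$ lie in the interval
\begin{equation}\label{eq:fixed}
\Big[\tfrac12\eta^2w^4\Phi(v(w)^-),\ \tfrac12\eta^2w^4\Phi(v(w)^+)\Big],
\end{equation}
which is a single point for all but countably many $w$.
\end{thm}

\begin{thm}\label{thm:bounds}
For every $v\in(0,1)$, we have $\Phi(v)>0$ and
\begin{equation}\label{eq:phibounds}
v(3v-2)\le\Phi(v)\le v^2 .
\end{equation}
For all $w,Q>0$, with $v=v(w)$, we have
\begin{equation}\label{eq:upper}
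Q^2S(w,Q)\le\frac{w^4}{2}\min\big\{v,\,v^2e^{8w^2/Q}\big\}\le w^4e^{-w^2/2}.
\end{equation}
\end{thm}

\begin{remark}
When all three parties use one-bit quantizers, the bound $\Phi(v)\le v^2$ recovers the limit of $Q^2$ times the conditional mutual information computed in \cite{GMR21}. When Eve does not quantize, it gives a smaller constant, since $v(w)$ is then smaller.
\end{remark}

\begin{coro}\label{cor:gap}
For every non-empty $\cW\subseteq\R^+$, bounded or not, both $S^q_\cW(Q)$ and $S_\cW(Q)$ are $\Theta(1/Q^2)$. If $\cW=(0,w_0]$ or $\cW=\R^+$, then
\begin{equation}\label{eq:gap}
\liminf_{Q\to\infty}\frac{S_\cW(Q)}{S^q_\cW(Q)}\ge\frac{\pi^2}{4}.
\end{equation}
If $\cW=(0,w_0]$ and $v_0=v(w_0)>2/3$, then
\begin{equation}\label{eq:gapup}
\limsup_{Q\to\infty}\frac{S_\cW(Q)}{S^q_\cW(Q)}\le\frac{\pi^2}{4}\cdot\frac{v_0}{3v_0-2},
\end{equation}
and the right side tends to $\pi^2/4$ as $w_0\to0$.
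\end{coro}

For the first claim, \eqref{eq:upper} gives $S^q_\cW(Q)\le S_\cW(Q)\le16e^{-2}/Q^2$, while \eqref{eq:fixed} and $\Phi>0$ give the lower bound. The conjecture of \cite{GMR21} is therefore false. For \eqref{eq:gap}, use $S_\cW\ge S^\cT_\cW$ and \eqref{eq:main}, and let $\eta\to1$. For \eqref{eq:gapup}, compare \eqref{eq:upper} with \eqref{eq:main}, using $\Phi(v)\ge v^2(3v_0-2)/v_0$ for $v\ge v_0$.

\section{Explicit SK Capacity Bounds}\label{sec:bounds}
\subsection{Known Tools}
We use the bounds
\begin{equation}\label{eq:classic}
I(X;Y)-I(X;Z)\le S(X;Y\|Z)\le I(X;Y|Z)
\end{equation}
of \cite{Mau93,AC93,MW00}. The lower bound is needed only for finite-valued $X$ and $Y$; see \cite{NWMU09} for real-valued $Z$. Applied to the outputs of an arbitrary code, it gives
\begin{equation}\label{eq:code}
nS(X;Y\|Z)\ge I(K_A;K_B)-I(K_A;F,Z^n).
\end{equation}
For the codes in Definition~\ref{def:cap} with $\delta\le1/2$, Fano's inequality gives $I(K_A;K_B)\ge(1-\delta)nr-\delta-H_b(\delta)$.

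We also use preprocessing. Suppose that local operations and public discussion turn $n$ samples into independent streams of $r_jn-o(n)$ i.i.d.\ samples of sources with capacities $S_j$, and that Eve's view can be generated from her part of these streams. Then the original capacity is at least $\sum_jr_jS_j$.

Some of our sources carry a finite-valued \emph{label} known to all three parties. We always include the labels in $F$. If the label probabilities change by factors $1+o(1)$, then so does the capacity, because either source is obtained from the other by publicly discarding a fraction $o(1)$ of the samples.

The next lemma is the comparison bound of Gohari and Anantharam \cite{GA10}; see also \cite{GGK20}. We include the short proof because our alphabets need not be finite.

\begin{lem}\label{lem:GA}
Suppose that $I(K;J|V)\le I(K;Z|V)+\theta$ for every Markov chain $(K,V)-(X,Y)-(J,Z)$ with finite-valued $K$. Then $S(X;Y\|Z)\le S(X;Y\|J)+\theta$. For a labeled source, it suffices to check the hypothesis given each label.
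\end{lem}
\begin{IEEEproof}
Take a code designed for $Z$, and let $V_i=(F,J^{i-1},Z_{i+1}^n)$. Telescoping gives
\begin{align*}
&I(K_A;J^n|F)-I(K_A;Z^n|F)\\
&\quad=\sum_{i=1}^n\big[I(K_A;J_i|V_i)-I(K_A;Z_i|V_i)\big]\le n\theta .
\end{align*}
Now apply \eqref{eq:code} with $J$ in place of $Z$, and let $\delta\to0$.
\end{IEEEproof}

Let $T$ be the output of a symmetric channel with input $R$. Put $t=\E[R|T]$, $m_T=\E[t^2]$, and $\psi_T(u)=\E[(1+ut)\ln(1+ut)]$. Given $R$, the density of $T$ relative to its marginal is $1+Rt$. Hence, for every Markov chain $(K,V)-R-T$,
\begin{equation}\label{eq:psi}
I(K;T|V)=\E\psi_T(\E[R|K,V])-\E\psi_T(\E[R|V]).
\end{equation}
Symmetry gives $\psi_T''(u)=\E[t^2/(1+ut)]=\E[t^2/(1-u^2t^2)]$. By Jensen's inequality and $|t|\le1$,
\begin{equation}\label{eq:sandwich}
\frac{m_T}{1-m_Tu^2}\le\psi_T''(u)\le\frac{m_T}{1-u^2}.
\end{equation}
The left side is attained by a BSC with bias $\sqrt{m_T}$, where the bias is one minus twice the crossover probability. The right side is attained by the erasure channel that reveals $R$ with probability $m_T$. By Jensen's inequality, a larger second derivative makes \eqref{eq:psi} larger. This is the known extremality of these two channels in the less noisy order \cite{RP19,HS25}. For $T=R$, we have $\psi_R(u)=u^2/2+O(u^4)$ on $[-1,1]$.

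\subsection{Proof of Theorem~\ref{thm:bounds}}
\begin{IEEEproof}[Proof of \eqref{eq:upper}]
Let $s=w^2/Q$. Since $\tanh$ is odd and $1$-Lipschitz,
\begin{equation}\label{eq:ms}
m_Y=\E\big[R\,\E[R|Y]\big]=\E\tanh(s+\sqrt sN)\le s .
\end{equation}
The right side of \eqref{eq:sandwich} and the Gaussian capacity bound give
\[
I(X;Y|Z)\le m_YI(X;R|Z)\le s\cdot sv/2 .
\]

Next, let $J$ be the output of a BSC with input $R$ and bias $\sqrt{1-v}$. By \eqref{eq:sandwich} and Lemma~\ref{lem:GA}, $S(w,Q)\le I(X;Y|J)$. A replacement of this kind is also used in \cite{PGR26}. Both $\psi_X''$ and $\psi_Y''$ are at most
\[
\chi=\E\sinh^2(s+\sqrt sN)=(e^{4s}-1)/4\le se^{4s}.
\]
Let $u_0=\E[R|J]$, $u_1=\E[R|X,J]$, and $t=\E[R|X]$. Then $u_1-u_0=vt/(1+u_0t)$, and given $J$ the relative density of $X$ is $1+u_0t$. Thus $\E(u_1-u_0)^2=v^2\E\psi_X''(u_0)\le v^2\chi$. Taylor's theorem in \eqref{eq:psi} now gives $I(X;Y|J)\le v^2\chi^2/2$.

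The last inequality in \eqref{eq:upper} holds because $v(w)\le1-\erf(w/\sqrt2)^2\le2e^{-w^2/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the bounds on $\Phi$]
Let $m=1-v$ and consider $G(a,b,m)$. If $P_0$ is a product law on two signs and $P_\rho\propto e^{\rho xy}P_0$, then under $P_\rho$,
\begin{equation}\label{eq:tilt}
I(X;Y)\le D(P_\rho\|P_0)=\int_0^\rho\!\lambda\Var_{P_\lambda}(XY)\,d\lambda\le\frac{\rho^2}{2}.
\end{equation}
Given $Z$, the pair $(X,Y)$ has such a law with $\rho=vab$. Hence $\Phi(v)\le v^2$ by \eqref{eq:classic}.

For positivity, we compare error exponents as in \cite{Mau93}. Let $a=b\to\infty$. Then $H(X|Y)=e^{-2a^2+o(a^2)}$. The event $X=Y$ has probability at least $1/2$, and on it $Z=2a\sqrt mX+N$. Eve's error probability given this event yields $H(X|Z)\ge e^{-2ma^2+o(a^2)}$. Since $m<1$, the lower bound in \eqref{eq:classic} is positive for large $a$.

Finally, fix $a$ and let $b\to0$. Then $2I(X;Y)/b^2\to a^2$. Since $\E[Y|X,Z]=\tanh(b(vaX+\sqrt mZ))$, dominated convergence gives
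\begin{align*}
2I(Y;Z)/b^2&\to\E\big[(va\,\E[X|Z_0]+\sqrt mZ_0)^2\big]\\
&\le v^2ma^4+2vma^2+m(1+ma^2),
\end{align*}
where $Z_0=a\sqrt mX+N$ and we used \eqref{eq:ms} with $s=ma^2$. Apply \eqref{eq:classic} with $X$ and $Y$ exchanged, and take $a^2=1/v$. This yields $\Phi(v)\ge1-4vm-m^2=v(3v-2)$.
\end{IEEEproof}

\section{Dependence on Eve's Channel}\label{sec:eve}
A \emph{profile} $\nu$ is a finitely supported probability distribution on pairs $(a,b)\in(0,\infty)^2$. Its weight is $\|\nu\|=\E_\nu[a^2b^2]$. We identify a pair with the profile concentrated on it.

For small $\eps>0$, the \emph{standard source} has a public label $(a,b)\sim\nu$ that is independent of $R$. Given the label, $X$ and $Y$ are outputs of independent BSCs with input $R$ and biases
\[
\alpha=\sqrt{\tfrac ab\tanh(\eps^2ab)},\qquad\beta=\sqrt{\tfrac ba\tanh(\eps^2ab)} .
\]
Thus $\alpha=\eps a+O(\eps^3)$, $\beta=\eps b+O(\eps^3)$, and $P_{XY}(x,y)\propto e^{\eps^2abxy}$. The mean of $R$ given $(X,Y)=(x,y)$ is
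\begin{equation}\label{eq:u}
u_{xy}=\frac{\alpha x+\beta y}{1+\alpha\beta xy}=\eps(ax+by)+O(\eps^3).
\end{equation}
Eve's variable $W$ equals $R$ with probability $m$, equals $(X,Y)$ with probability $\theta$, and is an erasure otherwise. The choice is independent of everything else. We denote the SK capacity by $S_\nu(\eps,m,\theta)$, and omit $\theta$ when it is zero. By degradation, $S_\nu(\eps,m)$ is nondecreasing in $\eps$ and nonincreasing in $m$. By \eqref{eq:tilt}, it is at most $\eps^4\|\nu\|/2$.

The conversions of Section~\ref{sec:limit} give Eve extra information comparable to $\theta=\Theta(\eps^4)$. Lemma~\ref{lem:GA} would charge a loss of order $\theta$ for it, which is as large as the capacity. The next lemma shows that the loss is $o(\theta)$ if $m$ is lowered slightly. Its proof averages over the fraction of revealed symbols, as in Montanari's pinning argument \cite{Mon08}, and uses the nonnegativity of the sum of mutual and lautum information \cite{PV08}.

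\begin{lem}\label{lem:leak}
Fix $\nu$ and $0<m_0<m_1<1$. There is a constant $C$ such that, for all small $\eps$ and all $0\le\theta<1-m_1$,
\[
S_\nu(\eps,m_0,\theta)\ge S_\nu(\eps,m_1)-C\theta\sqrt\eps .
\]
\end{lem}
\begin{IEEEproof}
Fix a code that satisfies Definition~\ref{def:cap} with $\delta\le1/2$ when Eve's parameters are $(m_1,0)$. Run the same code for general $m\in[m_0,m_1]$ and $\theta<1-m_1$, and put
\begin{align*}
f(m,\theta)&=I(X^n;Y^n|F,W^n),\\
L(m,\theta)&=I(K_A;F,W^n).
\end{align*}
All implied constants below depend only on $\nu,m_0,m_1$. A public message cannot increase the conditional mutual information between $X^n$ and $Y^n$, so \eqref{eq:tilt} gives
\begin{equation}\label{eq:frange}
0\le f(m,\theta)\le n\eps^4\|\nu\|/2 .
\end{equation}
Let $T_i=(F,(W_j)_{j\ne i})$. Conditioning on the type of each $W_j$ shows that $f$ and $L$ are polynomials in $(m,\theta)$, with
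\begin{align}
-\partial_mf&=\sum_i\big[I(X^n;Y^n|T_i)-I(X^n;Y^n|T_i,R_i)\big],\label{eq:df}\\
\partial_\theta L&=\sum_iI(K_A;X_i,Y_i|T_i).\label{eq:dL}
\end{align}

\emph{Step 1: Expansion of \eqref{eq:df}.}
Condition throughout this step on a value of $T_i$. Put $A=a_iX_i$, $B=b_iY_i$, $\hat A=\E[A|Y^n]$, and $\hat B=\E[B|X^n]$. The $i$th difference in \eqref{eq:df} equals
\[
I(R_i;X^n)+I(R_i;Y^n)-I(R_i;X^n,Y^n).
\]
Under this conditioning, the mean of $R_i$ given $(X^n,Y^n)$ is still $u_{X_iY_i}$. By \eqref{eq:u} and $\psi_R(u)=u^2/2+O(u^4)$, the difference is, up to an error $O(\eps^4)$,
\begin{align}
&\tfrac{\eps^2}{2}\big[\Var(A+\hat B)+\Var(\hat A+B)-\Var(A+B)\big]\nonumber\\
&\quad=\tfrac{\eps^2}{2}\big[\Var(\hat A)+\Var(\hat B)+2\Cov(A,B)\big].\label{eq:expand}
\end{align}

\emph{Step 2: The covariances have a nonnegative sum.}
Fix a value of $(F,W^n)$, and let $U$ be the set of erased positions. The probability of the messages is a function of $x^n$ times a function of $y^n$. Each position outside $U$ also contributes a product factor. Hence the conditional law of $(X^n,Y^n)$ has the form
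\[
P(x^n,y^n)=h_A(x^n)h_B(y^n)\exp\Big(\eps^2\sum_{i\in U}a_ib_ix_iy_i\Big).
\]
Let $P'$ be the product of its two marginals, which has the same support. In $\sum(P-P')\ln(P/P')$, the terms of the logarithm that depend only on $x^n$ or only on $y^n$ cancel. Therefore
\[
\eps^2\sum_{i\in U}a_ib_i\Cov_P(X_i,Y_i)=D(P\|P')+D(P'\|P)\ge0 .
\]
The event $i\in U$ has probability $1-m-\theta>0$ and is independent of $(X^n,Y^n,T_i)$. Averaging gives
\begin{equation}\label{eq:cov}
\sum_i\E\big[a_ib_i\Cov(X_i,Y_i|T_i)\big]\ge0 .
\end{equation}

\emph{Step 3: Each party learns little about single symbols of the other.}
Define
\begin{align*}
D_i={}&\E\big[(\E[X_i|Y^n,T_i]-\E[X_i|T_i])^2\big]\\
&+\E\big[(\E[Y_i|X^n,T_i]-\E[Y_i|T_i])^2\big].
\end{align*}
The labels are bounded away from zero. So \eqref{eq:df}, \eqref{eq:expand}, and \eqref{eq:cov} give $-\partial_mf\ge c\eps^2\sum_iD_i-O(n\eps^4)$ for some $c>0$. Integrating and using \eqref{eq:frange}, we obtain for every $\theta$
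\begin{equation}\label{eq:D}
\frac1n\sum_i\int_{m_0}^{m_1}D_i\,dm=O(\eps^2).
\end{equation}
Since $|H_b(p)-H_b(p')|\le H_b(|p-p'|)\le2\sqrt{|p-p'|}$, both $I(Y^n;X_i|T_i)$ and $I(X^n;Y_i|T_i)$ are at most $2D_i^{1/4}$.

\emph{Step 4: The key is known to both parties.}
Let $\delta'=H_b(\delta)+\delta\ln2$. Conditioning on whether $K_A=K_B$ gives $I(K_A;X_i|K_B,T_i)\le\delta'$. By the chain rule and data processing,
\begin{align*}
&I(K_A;X_i,Y_i|T_i)\\
&\quad\le I(K_B;X_i|T_i)+\delta'+I(K_A,X_i;Y_i|T_i)\\
&\quad\le I(Y^n;X_i|T_i)+\delta'+I(X^n;Y_i|T_i)\le4D_i^{1/4}+\delta' .
\end{align*}
By \eqref{eq:dL}, \eqref{eq:D}, and Jensen's inequality, the average of $\partial_\theta L$ over $m\in[m_0,m_1]$ is at most $n(C\sqrt\eps+\delta')$. As $L$ is nondecreasing in $m$, we have $L(m_0,\theta)\le L(m,\theta)$ and $L(m,0)\le\delta$ on this interval. Integration in $\theta$ thus gives
\[
L(m_0,\theta)\le\delta+n\theta(C\sqrt\eps+\delta').
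\]
Apply \eqref{eq:code} and let $\delta\to0$.
\end{IEEEproof}

We now keep the label and the pair $(X,Y)$ of the standard source, and change Eve's channel. A family of observations $J$, indexed by $\eps$, is \emph{regular of strength $m$} if the following holds for each label. Given $(X,Y)=(x,y)$, the density of $J$ relative to a probability measure $P_0$ is
\[
\Lambda_{xy}=1+\eps(ax+by)\,t+\eps^2r_{xy},\qquad\E_0[t^2]=m,
\]
and for small $\eps$ the functions $|t|$, $|r_{xy}|$, and $1/\Lambda_{xy}$ are bounded by a function $g$ with $\E_0[g^3]<\infty$. Here $P_0$, $t$, and $g$ do not depend on $\eps$. For example, $\eps\sqrt m(aX+bY)+N$ is regular of strength $m$, with $t(z)=\sqrt mz$ and $g(z)$ a multiple of $e^{|z|}$.

\begin{lem}\label{lem:compare}
Fix $\nu$ and $0<m<m'<1$, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] If $J$ is regular of strength $m$, then $S(X;Y\|J)\ge S_\nu(\eps,m')-o(\eps^4)$.
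\item[(ii)] If $Z=\eps\sqrt{m'}(aX+bY)+N$, then $S(X;Y\|Z)\le S_\nu(\eps,m)+o(\eps^4)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We use the $\chi^2$ form of the less noisy order \cite{MP18}. Fix a label. Let $p$ be a positive probability vector on $\{-1,+1\}^2$, and let $d$ be a vector with zero sum. For an observation $J$ with densities $\Lambda_{xy}$, put
\[
\Psi_J(p)=\E_0[(p\cdot\Lambda)\ln(p\cdot\Lambda)],\qquad
\cI_J=\E_0\Big[\frac{(d\cdot\Lambda)^2}{p\cdot\Lambda}\Big].
\]
Then $\cI_J$ is the second derivative of $\Psi_J$ in direction $d$, and
\[
I(K;J|V)=\E\Psi_J(P_{XY|KV})-\E\Psi_J(P_{XY|V}).
\]
The second derivative of $-H(p)$ is $\sum d_{xy}^2/p_{xy}\ge\|d\|_1^2$. So if $\cI_J\le\cI_Z+\kappa\|d\|_1^2$ for all $p$ and $d$, then $\Psi_Z-\Psi_J-\kappa H$ is convex, and Lemma~\ref{lem:GA} applies with loss $\kappa\ln4$. For the standard source,
\[
\cI_W=\frac{m(d\cdot u)^2}{1-(p\cdot u)^2}+\theta\sum_{x,y}\frac{d_{xy}^2}{p_{xy}} .
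\]

For (i), choose $m_0\in(m,m')$ and $h>0$ with $(1+h)m<m_0$. By \eqref{eq:u}, $|d\cdot\Lambda-t\,(d\cdot u)|\le2\eps^2g\|d\|_1$ for small $\eps$. Hence
\begin{align*}
\cI_J\le{}&(1+h)(d\cdot u)^2\,\E_0\big[t^2/\min\nolimits_{x,y}\Lambda_{xy}\big]\\
&+4(1+1/h)\eps^4\,\E_0[g^3]\,\|d\|_1^2 .
\end{align*}
The first expectation tends to $m$ by dominated convergence. Thus $\cI_J\le\cI_W$ when $W$ has parameters $m_0$ and $\theta=4(1+1/h)\eps^4\E_0[g^3]$. This gives $S(X;Y\|J)\ge S_\nu(\eps,m_0,\theta)$, and Lemma~\ref{lem:leak} proves (i).

For (ii), let $\xi_{xy}=\eps(ax+by)$. The Cauchy--Schwarz inequality gives $\cI_Z\ge m'(d\cdot\xi)^2/\Var_p(Z)$, and $\Var_p(Z)=1+O(\eps^2)$. For $W$ with parameters $(m,0)$ and small $\eps$, \eqref{eq:u} therefore gives $\cI_W\le\cI_Z+O(\eps^6)\|d\|_1^2$, which proves (ii).
\end{IEEEproof}

\section{Quantized SK Capacity Limit}\label{sec:limit}
We normalize the capacity of the standard source by setting
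\[
\sigma_\nu(\eps,m)=\frac{2S_\nu(\eps,m)}{\eps^4\|\nu\|},\quad
\varphi(m)=\inf_\nu\liminf_{\eps\to0}\sigma_\nu(\eps,m).
\]
Both lie in $[0,1]$ and are nonincreasing in $m$. We will show that the profile is asymptotically irrelevant. In this section, $o(1)$ refers to $\eps\to0$ with all other parameters fixed.

If $\nu=\sum_jq_j\nu_j$ is a finite mixture, public coins split the samples into streams with profiles $\nu_j$. Hence
\begin{equation}\label{eq:split}
\sigma_\nu(\eps,m)\ge\sum_j\frac{q_j\|\nu_j\|}{\|\nu\|}\,\sigma_{\nu_j}(\eps,m),
\end{equation}
where the coefficients sum to one.

The first conversion is the repetition protocol of \cite{Mau93}, except that Bob publishes the reliability of each block instead of rejecting unreliable blocks. Let $\Sigma_M$ denote a sum of $M$ independent uniform signs.

\begin{lem}\label{lem:rep}
Let $M$ be a random odd positive integer with finite range, and let $\nu'$ be the law of $(a\sqrt M,\,b|\Sigma_M|/\sqrt M)$. For $0<m<m'<1$,
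\[
\sigma_{(a,b)}(\eps,m)\ge\sigma_{\nu'}(\eps,m')-o(1).
\]
The same holds if $\nu'$ is the law of $(a|\Sigma_M|/\sqrt M,\,b\sqrt M)$.
\end{lem}
\begin{IEEEproof}
Write an erasure as $W=0$. Cut the samples into blocks whose public lengths are i.i.d.\ copies of $M$. For each block, Alice draws a private uniform sign $X$ and announces the products $XX_j$. Bob and Eve multiply their $j$th observations by the $j$th product. By sign symmetry, the announcement is independent of $X$ and the resulting pairs, which we again call $(Y_j,W_j)$. Given $X$, these pairs are i.i.d.\ with law $P_{YW|X}$.

Bob announces $k=|\sum_jY_j|$ and keeps $Y=\sgn(\sum_jY_j)$. The new label is $(a',b')=(a\sqrt M,bk/\sqrt M)$, and its law tends to $\nu'$ as $\eps\to0$. Given this label,
\[
P_{XY}(x,y)\propto e^{\eps^2abkxy}=e^{\eps^2a'b'xy},
\]
exactly as in the standard source. Given also $(X,Y)=(x,y)$, the sequence $Y^M$ is uniform among those with sum $ky$. Let $P_0$ be the law of $M$ independent variables that take the values $-1,0,1$ with probabilities $m/2,1-m,m/2$. Relative to $P_0$, the density of $W^M$ at $z^M$ is
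\begin{align*}
\E\Big[\prod_j(1+z_ju_{xY_j})\Big]
&=1+\eps\Big(ax+\frac{bky}{M}\Big)\sum_jz_j+O(\eps^2)\\
&=1+\eps(a'x+b'y)\,t+O(\eps^2),
\end{align*}
where $t=\sum_jz_j/\sqrt M$ and $\E_0[t^2]=m$. So $W^M$ is regular of strength $m$, and Lemma~\ref{lem:compare}(i) gives
\[
S_{(a,b)}(\eps,m)\ge S_{\nu'}(\eps,m')/\E[M]-o(\eps^4).
\]
Since $\|\nu'\|=a^2b^2\E[M]$, this is the first claim. The second follows by exchanging Alice and Bob.
\end{IEEEproof}

Two such conversions produce a fixed fraction of any desired profile. It is important that this fraction does not depend on the starting pair.

\begin{lem}\label{lem:mix}
For every profile $\nu$ and $h\in(0,1)$, there is $p=p(\nu,h)>0$ with the following property. For every pair $(a,b)$, there is $c_0>0$ such that, for all $c\ge c_0$ and $0<m<m'<1$,
\begin{align*}
\sigma_{(a,b)}(\eps,m)&\ge\varphi(m')+p\Delta-o(1),\quad\text{where}\\
\Delta&=\max\big\{0,\,(1+h)^{-4}\sigma_\nu(c\eps,m')-\varphi(m')\big\}.
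\end{align*}
\end{lem}
\begin{IEEEproof}
Let $\bar m\in(m,m')$. For large $c$, choose an odd $M_0$ with $a_0=a\sqrt{M_0}\in[c/2,c]$, and put $b_0=b|\Sigma_{M_0}|/\sqrt{M_0}$. Lemma~\ref{lem:rep} and \eqref{eq:split} give
\[
\sigma_{(a,b)}(\eps,m)\ge\E\big[(b_0/b)^2\sigma_{(a_0,b_0)}(\eps,\bar m)\big]-o(1).
\]
Each $\sigma$ on the right is at least $\varphi(m')-o(1)$. Since $\E(b_0/b)^2=1$ and $\E(b_0/b)^4\le3$, the values $b_0\le2b$ have total coefficient at least $1/4$. It therefore suffices to show, for each such value, that
\begin{equation}\label{eq:second}
\sigma_{(a_0,b_0)}(\eps,\bar m)\ge\varphi(m')+4p\Delta-o(1).
\end{equation}

Draw $(a_1,b_1)\sim\nu$, and let $M$ be the least odd integer with $b_0\sqrt M>cb_1$. Let $\nu'$ be the law of
\[
(a_2,b_2)=(a_0|\Sigma_M|/\sqrt M,\ b_0\sqrt M).
\]
As $c\to\infty$, we have $M\to\infty$ uniformly over $b_0\le2b$ and the support of $\nu$. Also $c/a_0\in[1,2]$. By the central limit theorem, there is $q=q(\nu,h)\in(0,1)$ such that, for all large $c$ and given any $(a_1,b_1)$, the event
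\begin{equation}\label{eq:window}
1<\frac{a_2}{ca_1}<1+h,\qquad1<\frac{b_2}{cb_1}<1+h
\end{equation}
has probability at least $q$. Thin this event at random so that its conditional probability is exactly $q$. Then $\nu'=q\nu_1+(1-q)\nu_2$, where $\nu_1$ can be coupled with $\nu$ so that \eqref{eq:window} always holds.

Given a sample with label $(a_2,b_2)\sim\nu_1$, Alice and Bob publicly draw $(a_1,b_1)$ from this coupling. For small $\eps$, their biases exceed those of the label $(a_1,b_1)$ at parameter $c\eps$, so they can match the latter by adding local noise. Thus $S_{\nu_1}(\eps,m')\ge S_\nu(c\eps,m')$. Moreover,
\[
c^4\|\nu\|\le\|\nu_1\|\le(1+h)^4c^4\|\nu\| .
\]
Together with the definition of $\varphi$, this gives $\sigma_{\nu_1}(\eps,m')\ge\varphi(m')+\Delta-o(1)$ and $\sigma_{\nu_2}(\eps,m')\ge\varphi(m')-o(1)$.

Finally, $\|\nu'\|=a_0^2\E[b_2^2]\le4c^4\E_\nu[b_1^2]$. The coefficient of $\nu_1$ in \eqref{eq:split} is therefore at least $4p$, where $p=q\|\nu\|/(16\E_\nu[b_1^2])$. Lemma~\ref{lem:rep} now gives \eqref{eq:second}.
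\end{IEEEproof}

Lemma~\ref{lem:mix} says that a profile with a normalized capacity above $\varphi$ would raise that of every other profile. The next proof turns this into a contradiction with the definition of $\varphi$ as an infimum.

\begin{lem}\label{lem:limit}
For every profile $\nu$ and $m\in(0,1)$, all limit points of $\sigma_\nu(\eps,m)$ as $\eps\to0$ lie in $[\Phi((1-m)^-),\Phi((1-m)^+)]$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: Near-minimality passes to every profile.}
Let $m_0$ be a continuity point of $\varphi$, and let $m_1>m_0$. Such points $m_0$ are dense, since $\varphi$ is monotone. Fix $\nu$ and $h$, and let $p=p(\nu,h)$. Suppose that a pair $(a,b)$ and a sequence $\eps_k\to0$ satisfy
\begin{equation}\label{eq:hyp}
\limsup_k\sigma_{(a,b)}(\eps_k,m_0)\le\varphi(m_0)+ph .
\end{equation}
Apply Lemma~\ref{lem:mix} with $m=m_0$ and $m'\in(m_0,m_1)$. Use $\sigma_\nu(\cdot,m')\ge\sigma_\nu(\cdot,m_1)$, let $k\to\infty$, and then let $m'\downarrow m_0$. For every $c\ge c_0$, we get
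\begin{equation}\label{eq:concl}
\limsup_k\sigma_\nu(c\eps_k,m_1)\le(1+h)^4(\varphi(m_0)+h).
\end{equation}

\emph{Step 2: Comparison across scales.}
We apply one round of the parity check protocol \cite{Mau92,GM94} to $G(a,b,m)$. Its efficiency on weakly correlated bits also underlies \cite{JMR18}. For two samples, Alice announces $X_1X_2$ and Bob announces $Y_1Y_2$. With probability at least $1/2$, both equal the same sign $\zeta$. In that case $(X_1,Y_1)$ has law proportional to $e^{2abxy}$, and Eve has the sufficient statistic $(Z_1+\zeta Z_2)/\sqrt2$. The result is a sample of $G(\sqrt2a,\sqrt2b,m)$, obtained at rate at least $1/4$. Hence
\[
\gamma(a,b,m)\ge\gamma(\sqrt2a,\sqrt2b,m).
\]
Iterating this and using Lemma~\ref{lem:compare}(ii) gives, for $\lambda>0$ and $m<m'$,
\begin{equation}\label{eq:down}
\gamma(\lambda a,\lambda b,m')\le\liminf_{j\to\infty}\sigma_{(a,b)}(2^{-j/2}\lambda,m).
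\end{equation}
In the other direction, Lemma~\ref{lem:compare}(i) gives
\begin{equation}\label{eq:up}
\limsup_{\eps\to0}\sigma_{(1,1)}(\eps,m')\le\sup_{\lambda>0}\gamma(\lambda,\lambda,m).
\end{equation}

\emph{Step 3: The pair $(1,1)$.}
Take $\nu=(1,1)$ in Step~1. By \eqref{eq:split}, the infimum defining $\varphi$ may be restricted to single pairs, so some $(a,b)$ and $(\eps_k)$ satisfy \eqref{eq:hyp}. Fix $\lambda>0$. For large $k$, choose integers $j_k\to\infty$ with
\[
\lambda_k=2^{-j_k/2}\lambda\in[c_0\eps_k,2c_0\eps_k].
\]
Along a subsequence, a single $c\ge c_0$ satisfies $\lambda_k\le c\eps_k\le(1+h)\lambda_k$. Since $S_{(1,1)}$ is nondecreasing in $\eps$,
\[
\sigma_{(1,1)}(\lambda_k,m_1)\le(1+h)^4\sigma_{(1,1)}(c\eps_k,m_1).
\]
By \eqref{eq:down} and \eqref{eq:concl}, $\gamma(\lambda,\lambda,m_2)\le(1+h)^8(\varphi(m_0)+h)$ for all $m_2>m_1$. Letting $h\to0$ gives $\gamma(\lambda,\lambda,m_2)\le\varphi(m_0)$.

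Given any $m<m'$, choose $m<m_0<m_1<m_2<m'$ as above. Then \eqref{eq:up} shows that
\begin{equation}\label{eq:oneone}
\limsup_{\eps\to0}\sigma_{(1,1)}(\eps,m')\le\varphi(m).
\end{equation}

\emph{Step 4: All profiles.}
In \eqref{eq:oneone}, take $m'$ to be a continuity point $m_0$ and let $m\uparrow m_0$. It follows that \eqref{eq:hyp} holds for $(a,b)=(1,1)$, for \emph{every} sequence $\eps_k\to0$, and for every $\nu$ and $h$. Hence \eqref{eq:concl} gives, for every $\nu$ and $m$,
\begin{align}
\varphi(m)&\le\liminf_{\eps\to0}\sigma_\nu(\eps,m)\nonumber\\
&\le\limsup_{\eps\to0}\sigma_\nu(\eps,m)\le\varphi(m^-).\label{eq:all}
\end{align}

For $m<m'$, \eqref{eq:up} gives $\varphi(m')\le\Phi(1-m)$. Also, \eqref{eq:down} and \eqref{eq:all}, applied at a point between $m$ and $m'$, give $\Phi(1-m')\le\varphi(m)$. Thus $\varphi(m^-)\le\Phi((1-m)^+)$ and $\varphi(m)\ge\Phi((1-m)^-)$, and the lemma follows from \eqref{eq:all}.
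\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $Q\to\infty$ along any sequence, and let $w=w_Q\to w^*\in\R^+$. Put $\eps=w/\sqrt Q$ and $m^*=1-v(w^*)$. The levels of Alice and Bob are independent of each other and of $(R,Z)$. Level $j$ has probability $p_j+o(1)$. Given this level, the sign is the output of a BSC with input $R$ and bias
\[
\frac{\int_{\tau_{j-1}}^{\tau_j}e^{-x^2/2}\sinh(\eps x)\,dx}{\int_{\tau_{j-1}}^{\tau_j}e^{-x^2/2}\cosh(\eps x)\,dx}=\eps(g_j+o(1)).
\]
Let $\nu$ give probability $p_jp_l$ to $(g_j,g_l)$, so that $\|\nu\|=\eta^2$.

Fix a small $h>0$. The mean of $R$ given the quantized observations is $O(\eps)$, so only arguments $u=O(\eps)$ occur when \eqref{eq:psi} is used in Lemma~\ref{lem:GA}. For these $u$ and large $Q$, \eqref{eq:sandwich} gives
\[
\frac{m^*-h}{1-u^2}\le\psi_Z''(u)\le\frac{m^*+h}{1-u^2}.
\]
The capacity therefore lies between the capacities for erasure channels that reveal $R$ to Eve with probabilities $m^*+h$ and $m^*-h$. Matching the biases by local noise and the label probabilities by discarding, we obtain for large $Q$
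\begin{align*}
S^\cT(w,Q)&\ge(1-h)\,S_\nu((1-h)\eps,m^*+h),\\
S^\cT(w,Q)&\le(1+h)\,S_\nu((1+h)\eps,m^*-h).
\end{align*}
Apply Lemma~\ref{lem:limit} and let $h\to0$. This shows that all limit points of $Q^2S^\cT(w_Q,Q)$ lie in the interval \eqref{eq:fixed} for $w^*$. The claim for fixed $w$ follows, since $v$ is injective and the monotone function $\Phi$ has at most countably many discontinuities.

Now let $\cW=(0,w_0]$ or $\cW=\R^+$, and put
\[
C_\cW=\sup_{w\in\cW}w^4\Phi(v(w)^-).
\]
Theorem~\ref{thm:bounds} and $v(w)\le2e^{-w^2/2}$ give $0<C_\cW<\infty$. For $w'<w$, we have $\Phi(v(w)^+)\le\Phi(v(w')^-)$. Letting $w'\uparrow w$ within $\cW$ gives
\begin{equation}\label{eq:left}
w^4\Phi(v(w)^+)\le C_\cW\qquad\text{for all }w\in\cW .
\end{equation}
In particular, $C_\cW$ equals the supremum in \eqref{eq:main}.

The result for fixed $w$ gives $\liminf Q^2S^\cT_\cW(Q)\ge\eta^2C_\cW/2$. For the converse, choose $w_Q\in\cW$ whose capacity is within $Q^{-3}$ of $S^\cT_\cW(Q)$. By \eqref{eq:upper} and $C_\cW>0$, these amplitudes eventually stay in a compact subset of $\R^+$. Every sequence of them thus has a subsequence that converges to some $w^*\in\cW$. Along it, the first part of the proof and \eqref{eq:left} bound the upper limit by $\eta^2C_\cW/2$. This proves \eqref{eq:main}.
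\end{IEEEproof}

\section{Conclusion}
For the satellite setting with BPSK inputs and AWGN channels, under a peak constraint or no constraint on the amplitude, we proved that the quantized SK capacity is asymptotic to a positive constant times $1/Q^2$. Among symmetric quantizers with public levels, the constant is proportional to $\eta^2$. One-bit quantization therefore leaves the order of decay unchanged, but asymptotically costs a factor of at least $\pi^2/4$.

We have not evaluated $\Phi$ or proved that it is continuous. Continuity would extend \eqref{eq:main} to every non-empty $\cW$. We have also not determined whether keeping the magnitudes private gives a further gain, that is, whether \eqref{eq:gap} holds with equality for every peak amplitude.

\end{document}
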